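\documentclass[aps,onecolumn,amssymb]{revtex4}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\p{\partial}
\def\cE{{\cal E}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\av#1{\langle #1\rangle}
\def\ov#1{\overline{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Folding of a layered slab beyond threshold: Exact solution of the two-dimensional Helfrich--Hurault problem between flat walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stack of fluid layers buckles when it is pulled apart, and this Helfrich--Hurault instability has been proposed as the origin of folds in the cerebral cortex. We determine the ground state of a two-dimensional stack held between two flat walls, at every dilation, for the standard nonlinear small-slope energy. The competitors are all laterally periodic displacement fields, of any period. Up to the linear threshold the flat state is the only minimizer. Above it, the minimizer is unique up to translation and is given by an explicit parametric formula, with wavelength, energy and stress expressed through complete elliptic integrals. Let $h$ be the thickness and $K$, $B$ the bending and compression moduli. The stress reaches $2\pi\sqrt{KB}/h$ at onset, falls just beyond it, and tends to $6\sqrt{KB}/h$ far above it. In that limit the wavelength at strain $\gamma$ is asymptotic to $h\sqrt{8\gamma/3}$, and the folds sharpen into creases which fork at one third and two thirds of the thickness. The proof uses the band structure of a Hill operator attached to each equilibrium. As a consequence, in the same model a slab with one free face under a dead load ceases to be globally stable strictly below its linear threshold.
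\end{abstract}

\maketitle

\section{Introduction}

The cerebral cortex is a layered sheet, and in large mammals it is folded. The two classical explanations are tension in the underlying axons~\cite{vanessen} and buckling caused by differential growth~\cite{richman}. Manyuhina, Mayett and Schwarz~\cite{mms} connected them by treating the cortex as a two-dimensional smectic liquid crystal. A smectic pulled along its layer normal can restore its layer spacing by tilting the layers, so tension alone makes it buckle. This is the Helfrich--Hurault instability~\cite{helfrich,hurault,clark,delaye}, which occurs in many lamellar materials~\cite{blanc}.

The threshold follows from a linear calculation. A theory of folding must also say what happens afterwards. What shape and spacing do the developed folds take? How much force holds them? Can branched structures, such as the ``T-folds'' singled out in Ref.~\cite{mms}, arise from elasticity alone? These are questions about the global minimizers of a nonconvex energy.

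Partial answers exist. The usual post-buckling amplitude comes from a trial function with one Fourier mode~\cite{blanc,ishikawa}. Singer~\cite{singer} found a crossover from sinusoids to chevrons of growing wavelength. Ref.~\cite{mms} goes beyond the harmonic analysis~\cite{napoli} by keeping one lateral harmonic and solving for its vertical profile. On the rigorous side, local bifurcation and sawtooth limits have been established for de~Gennes-type energies~\cite{gcj,ggj,contreras}, and the sharp cost of a wall is known for the energy used here~\cite{novack}. Exact nonlinear solutions describe isolated dislocations~\cite{brener,santangelo}. To our knowledge, the minimizer between two walls has not been identified at any strain above threshold.

Here we identify it at every strain. The setting is the two-dimensional small-slope energy that underlies the planar model of Ref.~\cite{mms}, with the classical boundary condition that both faces stay flat. We require lateral periodicity, but the period is arbitrary and no ansatz is made. Ref.~\cite{mms} leaves the upper face free. We do not find the minimizer in that case, but we show that under a dead load its linear threshold is not the threshold for global stability.

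The starting point is known. The two-dimensional smectic energy is the action of the Kardar--Parisi--Zhang (KPZ) equation~\cite{golubovic}, whose Euler--Lagrange equations are integrable. This has been used to solve large-deviation problems on the line~\cite{kld,tsai}, while a related problem on a ring has been studied numerically and asymptotically~\cite{schorlepp}. In our variables the equations are Kaup's system~\cite{kaup}, which has finite-gap solutions~\cite{matveev}. Integrability supplies many equilibria, but does not say which has the least energy. Our main step is an identity, Eq.~(\ref{master}), that compares an arbitrary equilibrium with one explicit candidate. Its ingredients are in the spirit of the quasimomentum maps of Marchenko and Ostrovskii~\cite{mo}, Krichever's Floquet theory of the heat operator~\cite{krichever}, and the constrained variational problem of Lax and Levermore~\cite{ll}.

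Section~\ref{s:model} states the results. Section~\ref{s:spec} attaches a band structure to every equilibrium, Section~\ref{s:sol} constructs the candidate, and Section~\ref{s:min} proves that it is the only ground state. Section~\ref{s:lim} treats the limiting regimes and the free face, and Section~\ref{s:disc} returns to folding.

\section{Smectic slab: Model and ground states}\label{s:model}

Let $U(x,z)$ be the vertical displacement of the layers in the slab $0<z<h$. The energy density and boundary conditions are
\be\label{phys}
f=\frac B2\Big(U_z-\frac12U_x^2\Big)^2+\frac K2U_{xx}^2,\qquad U(x,0)=0,\quad U(x,h)=\gamma h,
\ee
and $\lambda=\sqrt{K/B}$. The truncated density of Ref.~\cite{mms}, before the one-harmonic ansatz, contains additional factors $1+\gamma$ and a growth factor $1+\alpha$. Rescaling $U$ and $x$ turns it into a constant multiple of $f$, with $\gamma$ replaced by $\gamma(1+\gamma)$ and $\lambda$ by $(1+\alpha)\lambda$. The field-driven instability, with a term $-\frac12B\gamma U_x^2$ and $U=0$ on both walls, becomes Eq.~(\ref{phys}) on adding $\gamma z$ to $U$.

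We measure $z$, $x$ and $U$ in units of $h$, $\sqrt{2\lambda h}$ and $2\lambda$, and call the scaled displacement $u$. Put
\be
\Gamma=\frac{\gamma h}{2\lambda},\qquad v=u_x,\qquad \sigma=u_z-\frac12v^2 .
\ee
The linear threshold is $\Gamma=\pi$, and $\sigma$ is the normal stress in units of $2\sqrt{KB}/h$. We call $u$ \emph{admissible} if it has some period $L>0$ in $x$, if $u,u_z,u_{xx}$ are square integrable on a period cell, and if $u(\cdot,0)=0$ and $u(\cdot,1)=\Gamma$. With $\av{\cdot}$ the average over a cell, the mean energy density is
\be\label{energy}
\cE(u)=\frac12\Big\langle\sigma^2+\frac14v_x^2\Big\rangle .
\ee
Let $e(\Gamma)$ be its infimum over all admissible $u$ of all periods. A \emph{ground state} is an admissible $u$ with $\cE(u)=e(\Gamma)$.

The folded state is built from an anharmonic oscillator. For $0<a<b<c$ let
\be\label{Pdef}
P(y)=(y^2-a^2)(y^2-b^2)(y^2-c^2),\qquad S=a^2+b^2+c^2,\qquad q(y)=y^4-\frac S2y^2 .
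\ee
Let $M(\xi)$ solve $M''=\frac12P'(M)$ with $M(0)=b$, $M'(0)=0$. Then $M'^2=P(M)$, and $M$ is even and oscillates between $a$ and $b$ with period $2\omega$. A bar denotes the average over this period:
\be
\omega=\int_a^b\frac{dy}{\sqrt{P(y)}},\qquad \ov{g(M)}=\frac1\omega\int_a^b\frac{g(y)\,dy}{\sqrt{P(y)}} .
\ee
We call $(a,b,c)$ \emph{balanced} if
\be\label{bal}
\ov{M\,q(M)}=\ov M\;\ov{q(M)} .
\ee
Multiplying the triple by $s>0$ preserves this condition and divides $\omega$ by $s^2$, so we can always arrange $\omega=1$. For such a triple define $u_*(x,z)$ parametrically by
\be\label{sol}
x=\frac12\int_0^{\xi+z}M+\frac12\int_0^{\xi-z}M,\qquad u_*=Sz-\int_{\xi-z}^{\xi+z}M^2 .
\ee
Since $\p x/\p\xi\ge a$, this is a smooth function on the whole plane.

\begin{theorem}\label{main}
(i) For $0<\Gamma\le\pi$ the only ground state is $u=\Gamma z$.

(ii) For each $\Gamma>\pi$ there is exactly one balanced triple with $\omega=1$ and $S-2\ov{M^2}=\Gamma$. The ground states are exactly the horizontal translates of the corresponding $u_*$. Their least period, energy and mean stress are
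\be\label{values}
L_*=2\ov M,\qquad e(\Gamma)=\frac{S^2}2-2(a^2b^2+b^2c^2+c^2a^2)-4\ov{q(M)},\qquad e'(\Gamma)=\av\sigma=S-2\,\frac{\ov{M^3}}{\ov M}.
\ee
\end{theorem}

With $y^2$ as integration variable, all these averages are ratios of complete elliptic integrals.

\begin{theorem}\label{limits}
(i) As $\eta=\Gamma/\pi-1\downarrow0$,
\be\label{onset}
\begin{gathered}
u_*=\Gamma z-2\sqrt\eta\,\sin(\pi z)\cos\frac{2\pi x}{L_*}+O(\eta),\\
L_*=\sqrt{2\pi}\Big(1+\frac38\eta+O(\eta^2)\Big),\qquad e'(\Gamma)=\pi\Big(1-\frac3{32}\eta^2+O(\eta^3)\Big).
\end{gathered}
\ee
(ii) As $\Gamma\to\infty$, we have $e'(\Gamma)\to3$, $e(\Gamma)\sim3\Gamma$ and $L_*\sim\sqrt{8\Gamma/3}$. Uniformly for $s\in\mathbb R$ and $0\le z\le1$,
\be\label{shape}
\frac{u_*(L_*s,z)}\Gamma\longrightarrow\min\Big\{1,\ \max\big\{0,\ 3z-2+4\dist(s,\mathbb Z)\big\}\Big\}.
\ee
\end{theorem}

\begin{corollary}\label{free}
Let the lower face be clamped, and let the upper face be free and carry a uniform traction $\tau$, so that the energy is $\av{f-\tau U_z}$. If
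\[
3\sqrt{KB}/h<\tau<\pi\sqrt{KB}/h,
\]
then the flat equilibrium has positive second variation, but the infimum of the energy over laterally periodic fields of all periods is $-\infty$.
\end{corollary}

\section{Smectic slab: Band structure of an equilibrium}\label{s:spec}

We extend every admissible function to the plane by
\be\label{ext}
u(x,-z)=-u(x,z),\qquad u(x,z+2)=u(x,z)+2\Gamma .
\ee
Then $v$ is odd in $z$, $\sigma$ is even, and both have periods $L$ and $2$. From now on ``periodic'' refers to both periods, and averages are taken over the doubled cell. An \emph{equilibrium} is a smooth such $u$ that solves the Euler--Lagrange equation, which together with the definition of $\sigma$ reads
\be\label{EL}
v_z=\sigma_x+vv_x,\qquad \sigma_z=(\sigma v)_x+\frac14v_{xxx}.
\ee
We use the notation
\be
V=\sigma-\frac12v_x,\qquad F=\av\sigma,\qquad D=\Big\langle\sigma v^2-\frac12v_x^2\Big\rangle,\qquad H=\cE+\frac D2 .
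\ee
Here $D$ is the derivative of $\cE(u(\cdot/s,\cdot))$ at $s=1$, so it measures the response to a change of period. By parity $\av{\sigma v_x}=0$, and hence $\cE=\frac12\av{V^2}$.

\begin{lemma}\label{exist}
Given an admissible $u_1$ and $\varepsilon>0$, there is an equilibrium $u$ with the same $\Gamma$ such that $\cE(u)\le\cE(u_1)$ and $|D|\le\varepsilon$. Every ground state is an equilibrium with $D=0$.
\end{lemma}

\begin{proof}
Let $L_1$ be the period of $u_1$. We minimize $\cE(u)+\varepsilon|\log(L/L_1)|$ over pairs $(L,u)$. Along a minimizing sequence $L$ stays in a compact subset of $(0,\infty)$. The identity $\frac d{dz}\int v^2dx=-2\int\sigma v_x\,dx$ bounds $\sup_z\int v^2dx$. The one-dimensional inequality $\|v\|_6^6\le4\|v\|_2^4\|v_x\|_2^2$ then bounds $v$ in $L^6$ of the cell, and so $u_z$ is bounded in $L^2$. After rescaling to a common period, a subsequence has $u_z,u_{xx}$ converging weakly in $L^2$ and $v$ converging strongly in $L^4$. The limit is a minimizer, and varying the period gives $|D|\le\varepsilon$. For a ground state the same variation gives $D=0$.

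It remains to show that a minimizer at fixed $L$ is smooth. Its extension solves Eq.~(\ref{EL}) weakly on the torus, because test functions odd in $z$ vanish on the walls and even ones contribute zero by parity. Equivalently,
\be\label{par}
u_z-\frac12u_{xx}=V+\frac12v^2,\qquad V_z+\frac12V_{xx}=(vV)_x .
\ee
The operators $\p_x(\p_z\pm\frac12\p_x^2)^{-1}$ map $L^r$ to $L^{3r/(3-r)}$ for $1<r<3$, and to H\"older functions for $r>3$~\cite{lsu}. Starting from $vV\in L^{3/2}$, we obtain in turn $V\in L^3$, then $v\in L^r$ for all finite $r$, then the same for $V$, and then H\"older continuity of both. Schauder estimates give smoothness.
\end{proof}

\begin{lemma}\label{sign}
Let $\phi,\beta$ be real, smooth and periodic, with $\pm\phi_z=\frac12\phi_{xx}+(\beta\phi)_x$. Then $\phi>0$, $\phi<0$ or $\phi\equiv0$.
\end{lemma}

\begin{proof}
Evolve the positive and negative parts of $\phi(\cdot,0)$ separately in the parabolic direction. Each keeps its integral and, if nonzero, becomes strictly positive. If both were nonzero, $\int|\phi|\,dx$ would strictly decrease over one period.
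\end{proof}

For an equilibrium with $\Gamma>0$ it follows that $F>0$. Otherwise Eq.~(\ref{par}) and Lemma~\ref{sign} would give $V\le0$. Then $(\p_z-\frac12\p_x^2)e^u=Ve^u\le0$, and the maximum principle would give $u(\cdot,1)\le0$. Note also that by Eq.~(\ref{EL}) the mean of $\sigma$ on every horizontal line is $F$.

For a complex parameter $k$ consider the Lax pair
\be\label{lax}
\psi_{xx}=W\psi,\qquad \psi_z=A\psi_x-\frac12A_x\psi,\qquad W=\Big(k-\frac v2\Big)^2-\sigma,\quad A=k+\frac v2 .
\ee
Its compatibility condition $W_z=AW_x+2A_xW-\frac12A_{xxx}$ is Eq.~(\ref{EL}). Where $\psi\ne0$, the ratio $m=\psi_x/\psi$ satisfies
\be\label{ric}
m_x+m^2=W,\qquad m_z=\Big(Am-\frac12A_x\Big)_x .
\ee
For periodic $m$ we define
\be
p(k)=\av m,\qquad \Omega(k)=\av{Am}.
\ee
The strain, the stress and the energy can all be read off from these two functions.

\begin{lemma}\label{trace}
Let $u$ be smooth and $L$-periodic in $x$, and let it satisfy Eq.~(\ref{ext}). Let $m=k+O(1)$ be a Laurent series at $k=\infty$ with smooth periodic coefficients that solves $m_x+m^2=W$. Then
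\be\label{exp}
p=k-\frac F{2k}-\frac H{4k^3}+O(k^{-4}),\qquad \Omega=k^2-\frac\Gamma2-\frac{\cE+D}{4k^2}+O(k^{-3}).
\ee
\end{lemma}

\begin{proof}
The function $r=m-k+v/2$ solves $r_x+(2k-v)r+r^2=-V$. Hence $r=\sum_{j\ge1}r_jk^{-j}$, with
\[
r_1=-\tfrac12V,\qquad r_2=\tfrac14(V_x-vV),\qquad r_3=\tfrac12(vr_2-r_{2,x}-r_1^2).
\]
Parity and integration by parts give $\av{vr_1}=\av{r_2}=0$, $\av{vr_2}=-D/4$ and $\av{r_3}=-D/8-\cE/4$. Insert these in $p=k+\av r$ and $\Omega=k^2-\frac14\av{v^2}+\av{(k+v/2)r}$, and use $\av{\sigma+v^2/2}=\Gamma$.
\end{proof}

On the wall $z=0$ the slope vanishes. There the first equation in (\ref{lax}) is the eigenvalue problem, at energy $E=-k^2$, of the self-adjoint Hill operator
\[
{\cal L}=-\p_x^2-\sigma(x,0).
\]
Let $X$ be its monodromy matrix and $\Delta=\operatorname{tr}X$. We use the following standard facts~\cite{eastham}. The spectrum is the set of real $E$ with $\Delta^2\le4$, a locally finite union of nondegenerate intervals. Off the spectrum, $X$ has no eigenvalue of modulus one. The zeros of $\Delta^2-4$ in $E$ are real. They are simple at the bottom $E_0$ of the spectrum and at the ends of open gaps, where $X$ is a nontrivial Jordan block. All other zeros are double, and there $X=\pm I$. A real periodic or antiperiodic eigenfunction with $E>E_0$ has a zero, whereas a Floquet solution with $E<E_0$ has none.

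A constant trial function shows that $E_0\le-F<0$. Put $k_0=\sqrt{-E_0}$. By \emph{gaps} we mean the finitely many components of $\{k\in(0,k_0):\Delta^2>4\}$, and by \emph{bands} the remaining intervals of $(0,k_0]$. Values on the real axis are always limits from above. For real $y$ we write
\[
N(y)=\im p(y),\qquad J(y)=\im\Omega(y).
\]

\begin{proposition}\label{spec}
Let $u$ be an equilibrium with $\Gamma>0$. Then Eq.~(\ref{ric}) has a periodic solution $m$ that is holomorphic in $k\notin[-k_0,k_0]$, real for real $k$ there, and equal to $k+O(1)$ at infinity. The function $p$ is odd and $\Omega$ is even. Near each real $y$ both extend holomorphically from above as functions of $\sqrt{k-y}$, and as functions of $k$ unless $y\neq0$ and $-y^2$ is an edge of the spectrum. Moreover:
\begin{enumerate}
\item[(a)] On the bands, $\re p=\re\Omega=0$.
\item[(b)] On each gap, $\re p>0$, the functions $N$ and $J$ are constant, and $J\ge\pi/2$. No gap ends at $0$.
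\item[(c)] $N$ is nonnegative and nonincreasing on $(0,k_0)$, and $k_0^2\ge\Gamma/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The solutions of Eq.~(\ref{lax}) form a two-dimensional space, with coordinates $(\psi,\psi_x)$ at the origin. The translations by $L$ in $x$ and by $2$ in $z$ act on it as commuting matrices $X$ and $Z$. They are entire in $k$, real for real $k$, and have determinant one. By Eq.~(\ref{ext}), if $\psi(x,z)$ is a solution at $k$, then $\psi(x,-z)$ is a solution at $-k$.

\emph{Step 1: for $\im k>0$, a common eigenvector $\psi$ of $X$ and $Z$ has no zeros.} At a zero we have $\psi_x\ne0$ and $\psi_z=A\psi_x$. The Jacobian of $\psi:\mathbb R^2\to\mathbb C$ there is $\im(\bar\psi_x\psi_z)=|\psi_x|^2\im k>0$. So every zero is isolated and has index $+1$. Take a period rectangle with no zero on its boundary. The values of $\psi$ on opposite sides differ by constant factors, so the winding number around it is zero. Hence there are no zeros.

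\emph{Step 2: construction of $m$.} Suppose an open spectral gap had an end $E>0$. At $k=i\sqrt E$ the matrix $X$ would have a single eigenline, which $Z$ must preserve. The corresponding $\psi$ vanishes somewhere on $z=0$, contrary to Step~1. Thus all positive energies lie in the spectrum, and $\Delta^2-4$ has only double zeros in the upper half $k$-plane.

In the open first quadrant choose the eigenvalue of $X$ of modulus greater than one. It and its eigenline continue holomorphically to the upper half-plane. The eigenline is $Z$-invariant where the eigenvalues are distinct, and hence everywhere. By Step~1 it defines a smooth periodic $m$, holomorphic in $k$. The eigenvalues of $X$ and $Z$ on this line are $e^{Lp}$ and $e^{2\Omega}$. The eigenvalue of $X$, the eigenline, and therefore also the eigenvalue of $Z$ can branch only where $\sqrt{\Delta^2-4}$ does. This gives the stated behaviour near the real axis.

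For real $|k|>k_0$ the solution $\psi$ is real and has no zeros on $z=0$. Its zeros in $x$ are simple, so their number per period does not depend on $z$, and there are none. Thus $m$ is real and finite there, and it extends by reflection to the complement of $[-k_0,k_0]$.

\emph{Step 3: behaviour at infinity and parity.} In the first quadrant $\psi(x,0)$ decays as $x\to-\infty$, and $\p_x\im(\bar\psi\psi_x)=\im(k^2)|\psi|^2>0$ on $z=0$. So $\im m(x,0)>0$ and $\im p>0$. On the imaginary axis $\re p=0$ by Step~2. By reflection $p$ is odd, and $\im p\ge0$ in the upper half-plane.

By Eq.~(\ref{ric}), the function $n=m+A$ satisfies
\[
n_z=\Big(\frac12n_x+\frac12n^2+V\Big)_x .
\]
Lemma~\ref{sign} applies to $\phi=\im n$ with $\beta=\re n$. For $\im k>0$ its mean $\im p+\im k$ is positive, so $\im n>0$. A function with this property that is holomorphic near infinity and real on the real axis there has at most a simple pole at infinity, by the Nevanlinna representation. The equation $m_x+m^2=W$ then gives $m=\pm k+O(1)$. The sign is $+$ because $p>0$ for $k>k_0$. So Lemma~\ref{trace} applies.

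For imaginary $k$ with $\Delta^2<4$, the function $\bar\psi(x,-z)$ solves the same system as $\psi$ and spans the other eigenline. Its $Z$-eigenvalue is both $e^{-2\bar\Omega}$ and $e^{-2\Omega}$. Hence $\im\Omega\in\frac\pi2\mathbb Z$ on the positive imaginary axis. By continuity and Eq.~(\ref{exp}) it is zero there, so $\Omega$ is even.

\emph{Step 4: bands and gaps.} For real $k$ with $\Delta^2<4$ the two eigenlines are complex conjugates. The two eigenvalues of $X$, and those of $Z$, are therefore conjugate and have product one. This proves (a). On a gap the eigenline and both eigenvalues are real, and $|e^{Lp}|>1$. So $N$ and $J$ are constant there, with $J\in\frac\pi2\mathbb Z$. Since $\re p$ is positive in the first quadrant and zero on the bands, the Cauchy--Riemann equations give $N'\le0$ inside the bands.

At $k=0$ the reflection $z\mapsto2-z$ preserves Eq.~(\ref{lax}) and fixes the data on $z=1$. Hence $Z(0)=I$ and $\Omega(0)=0$. In particular $\re\Omega$ vanishes at both ends of every gap, even if one end is $0$.

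\emph{Step 5: $J>0$ on the gaps.} The nonconstant harmonic function $\im\Omega$ in the first quadrant vanishes on the imaginary axis and on $[k_0,\infty)$, and equals $\im(k^2)+o(1)$ at infinity. Let $j\le0$ be its infimum. Suppose $J(y)=j$ at a point $y>0$ where $\Omega$ is holomorphic. Hopf's lemma and the Cauchy--Riemann equations then give $(\re\Omega)'(y)>0$. This cannot happen inside a band, by (a). It cannot happen throughout a gap, since $\re\Omega$ vanishes at both ends. As $J$ is constant on the closure of each gap, $J\ne j$ everywhere on $(0,k_0)$.

A negative infimum would be attained on that interval. Hence $j=0$ and $J>0$ on $(0,k_0)$. Together with Step~4 and $J(0)=0$, this proves (b). Finally, Cauchy's formula gives, for $k>k_0$,
\[
\Omega(k)=k^2-\frac\Gamma2-\frac2\pi\int_0^{k_0}\frac{yJ(y)\,dy}{k^2-y^2}\le k^2-\frac\Gamma2 .
\]
Since $\Omega(k_0)=0$, we get $k_0^2\ge\Gamma/2$.
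\end{proof}

We shall use one contour formula repeatedly. Let $g$ be odd and holomorphic off $[-l,l]$, real on the rest of the real axis, and meromorphic at infinity. Suppose it extends continuously to each side of the cut, apart from finitely many inverse-square-root singularities. Shrinking a large circle onto the cut shows that its coefficient of $k^{-1}$ at infinity is
\be\label{res}
[k^{-1}]\,g=-\frac2\pi\int_0^l\im g(y)\,dy .
\ee
Taking $g=k^2p$ gives $H=\frac8\pi\int_0^{k_0}y^2N\,dy$. This is positive, since $p$ cannot vanish on a whole band.

Next take $g=kp'\Omega$. By Eq.~(\ref{exp}), $[k^{-1}]g=\frac14(\cE+H-\Gamma F)$. On the bands $g$ is real. On a gap $\im g=yJ(\re p)'$, with $J$ constant and $\re p=0$ at both ends. Integration by parts gives
\be\label{action}
\cE+H=\Gamma F+\frac8\pi\int_0^{k_0}J\re p\,dy .
\ee

\section{Smectic slab: The folded solution}\label{s:sol}

Throughout this section $\sqrt{P(k)}$, for complex $k$, is the branch that is holomorphic off $[-c,c]$ and asymptotic to $k^3$. Fix a balanced triple with $\omega=1$. Let $\Gamma=S-2\ov{M^2}$, and let $e_*$ denote the expression for the energy in Eq.~(\ref{values}).

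\begin{lemma}\label{cand}
The function $u_*$ is admissible with least period $2\ov M$. It has $\cE(u_*)=e_*$ and $F=S-2\ov{M^3}/\ov M$. Moreover,
\be\label{Ostar}
\Omega_*(k):=\sqrt{P(k)}\;\ov{\Big(\frac k{k^2-M^2}\Big)}=k^2-\frac\Gamma2-\frac{e_*}{4k^2}+O(k^{-4}).
\ee
\end{lemma}

\begin{proof}
Eq.~(\ref{sol}) gives Eq.~(\ref{ext}) and the boundary values directly. The shift $\xi\mapsto\xi+2$ adds $2\ov M$ to $x$ and leaves $u_*$ unchanged. Put $\xi_\pm=\xi\pm z$, $\mu=M(\xi_+)$ and $\nu=M(\xi_-)$. Then
\be\label{diff}
d\xi_+=\frac{2(dx+\nu\,dz)}{\mu+\nu},\qquad d\xi_-=\frac{2(dx-\mu\,dz)}{\mu+\nu},\qquad du_*=2(\nu-\mu)\,dx+(S-2\mu\nu)\,dz .
\ee
In particular $\sigma(x,0)=S-2M(\xi)^2$, so there is no smaller period.

Following Dubrovin's description of finite-gap potentials~\cite{dubrovin}, set $R=(k-\mu)(k+\nu)$. We claim that
\be\label{R}
WR^2=P(k)+\frac12RR_{xx}-\frac14R_x^2,\qquad R_z=AR_x-A_xR .
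\ee
At $k=\mu$ and $k=-\nu$, Eq.~(\ref{diff}) gives $R_x=-2M'(\xi_+)$ and $R_x=-2M'(\xi_-)$ respectively. So the right side of the first identity vanishes at both roots, and equals $RT$ for some polynomial $T$ in $k$. Differentiating in $x$ gives $R_xT+RT_x=\frac12RR_{xxx}$. Thus $T$ also vanishes at both roots, first where $M'(\xi_\pm)\ne0$ and then everywhere by continuity. The right side is therefore $R^2$ times a monic quadratic. Its $k^5$ and $k^4$ coefficients, with Eq.~(\ref{diff}), identify that quadratic as $W$. In the second identity both sides have degree at most one in $k$. They agree at the two roots because $\mu_z=\nu\mu_x$ and $\nu_z=-\mu\nu_x$.

For large $|k|$, Eq.~(\ref{R}) shows that $m=(\frac12R_x+\sqrt P)/R=k+O(1)$ solves $m_x+m^2=W$, and that $\av{AR_x/R}=0$. Hence $p=\sqrt P\av{1/R}$ and $\Omega=\sqrt P\av{A/R}$. The area element is $\frac14(\mu+\nu)\,d\xi_+d\xi_-$. So a cell average is an average over independent $\xi_+$ and $\xi_-$, with weight $(\mu+\nu)/(2\ov M)$. Since
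\[
\frac{\mu+\nu}R=\frac1{k-\mu}-\frac1{k+\nu},\qquad \frac{(\mu+\nu)A}R=\frac\nu{k-\mu}+\frac\mu{k+\nu},
\]
we obtain $\Omega=\Omega_*$ and $p=\sqrt P\;\ov{M/(k^2-M^2)}\,/\,\ov M$.

Now $\sqrt P=k^3-\frac12Sk+P_1/k+\dots$, with $P_1=\frac12(a^2b^2+b^2c^2+c^2a^2)-\frac18S^2$. Comparing with Lemma~\ref{trace} gives the stated $F$, together with
\[
\cE+\frac D2=-4\Big(P_1+\frac{\ov{Mq(M)}}{\ov M}\Big),\qquad \cE+D=-4\big(P_1+\ov{q(M)}\big).
\]
So Eq.~(\ref{bal}) says precisely that $D=0$, and then $\cE=e_*$.
\end{proof}

The function $\Omega_*$ will serve as a comparison function for all other equilibria. Write $J_*=\im\Omega_*$ on the real axis.

\begin{lemma}\label{cert}
The function $\Omega_*$ extends continuously to the real axis from above, and:
\begin{enumerate}
\item[(a)] $0\le J_*\le\pi/2$ on $[0,c]$, and $J_*=\pi/2$ exactly on $[a,b]$.
\item[(b)] $\re\Omega_*=0$ on $[0,a]\cup[b,c]$. There is $y_0\in(a,b)$ such that $\re\Omega_*$ is negative on $(a,y_0)$ and positive on $(y_0,b)$. Also $\int_a^b\re\Omega_*\,dy=0$.
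\item[(c)] $\Gamma\ge2\log(b/a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have the identity
\[
\sqrt{P(k)}\;\p_k\frac{k\sqrt{P(k)}}{k^2-M^2}+\p_\xi\frac{MM'}{k^2-M^2}=2q(k)-2q(M).
\]
Indeed, after substituting $M'^2=P(M)$ and $M''=\frac12P'(M)$, the left side is linear in $P$. For the monomials $1,y^2,y^4,y^6$ it equals $0$, $0$, $k^2-M^2$ and $2(k^4-M^4)$. Averaging over $\xi$ gives
\be\label{dO}
\Omega_*'(k)=\frac{2Q(k)}{\sqrt{P(k)}},\qquad Q(k)=q(k)-\ov{q(M)} ,
\ee
which implies continuity up to the axis.

By Eq.~(\ref{bal}), $Q$ is orthogonal to $1$ and $y$ with respect to $dy/\sqrt{|P|}$ on $(a,b)$. So it changes sign at least twice there. It is a monic quadratic in $y^2$, so it has no other positive zeros. Thus $Q>0$ on $[0,a]\cup[b,c]$, and its signs on $(a,b)$ are $+,-,+$.

On $(b,c)$, $(a,b)$ and $(0,a)$, the boundary value of $\sqrt P$ is $\sqrt{|P|}$ times $i$, $-1$ and $-i$ respectively. The definition (\ref{Ostar}) then shows that $\re\Omega_*=0$ on the two outer intervals and that $\Omega_*(0)=\Omega_*(c)=0$. The Plemelj formula gives $J_*=\pi/2$ on $(a,b)$. By Eq.~(\ref{dO}), $J_*$ increases strictly on $(0,a)$ and decreases strictly on $(b,c)$. This proves (a).

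On $(a,b)$ the derivative of $\re\Omega_*$ has signs $-,+,-$, and $\re\Omega_*$ vanishes at both ends. This gives $y_0$. Integration by parts gives $\int_a^b\re\Omega_*\,dy=2\int_a^byQ\,dy/\sqrt{|P|}=0$, which completes (b). For (c), Eq.~(\ref{res}) with $g=\Omega_*/k$ gives $\Gamma=\frac4\pi\int_0^cJ_*\,dy/y$, and we apply (a).
\end{proof}

\begin{lemma}\label{triples}
For $0<a<b$ there is exactly one $c>b$ that makes $(a,b,c)$ balanced, and it depends continuously on $(a,b)$. After scaling to $\omega=1$, the strain $\Gamma$ is a continuous function of $a/b\in(0,1)$. It tends to $\pi$ as $a/b\to1$ and to $\infty$ as $a/b\to0$.
\end{lemma}

\begin{proof}
Writing the covariance in Eq.~(\ref{bal}) as a double integral turns the condition into
\be\label{bal2}
\frac S2=\mathbb E\,(y_1^2+y_2^2),
\ee
where $\mathbb E$ refers to the probability density on $a<y_1<y_2<b$ proportional to
\[
\frac{(y_2-y_1)^2(y_1+y_2)}{\sqrt{P(y_1)P(y_2)}} .
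\]
The mixed derivative of its logarithm is $2(y_2-y_1)^{-2}-(y_1+y_2)^{-2}>0$. So the density is totally positive of order two, and by the FKG inequality~\cite{karlin} increasing functions of $(y_1,y_2)$ have nonnegative covariance. The $c$-derivative of the right side of Eq.~(\ref{bal2}) is the covariance of $y_1^2+y_2^2$ with the decreasing function $-\sum_ic/(c^2-y_i^2)$. It is therefore nonpositive, while the left side has positive derivative.

As $c\downarrow b$ the measure concentrates at $y_2=b$. The lower limit of the right side is then at least $a^2+b^2$, and the left side tends to $a^2/2+b^2$. For large $c$ the left side exceeds $2b^2$. So there is exactly one root, and it is continuous by the implicit function theorem.

Take $b=1$ and let $a\to1$. Eq.~(\ref{bal2}) forces $c^2\to2$, so $\omega\to\pi/2$. The strain of the rescaled triple is $\omega(S-2\ov{M^2})$, which tends to $\pi$. The other limit is Lemma~\ref{cert}(c).
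\end{proof}

\section{Smectic slab: Minimality and uniqueness}\label{s:min}

We now prove Theorem~\ref{main}, treating two cases together. In the \emph{folded case} we fix any balanced triple with $\omega=1$, and take $\Gamma$, $u_*$, $e_*$ and $\Omega_*$ from Section~\ref{s:sol}. In the \emph{flat case} we fix $0<\Gamma\le\pi$ and put
\[
u_*=\Gamma z,\qquad e_*=\frac{\Gamma^2}2,\qquad c=\sqrt\Gamma,\qquad P(k)=k^2-c^2,\qquad \Omega_*=k\sqrt{k^2-c^2}.
\]
The expansion in Eq.~(\ref{Ostar}) holds in the flat case too. On $[0,c]$ we then have $\re\Omega_*=0$ and $J_*=y\sqrt{\Gamma-y^2}\le\pi/2$, with equality at one point at most.

\emph{The comparison identity.} Let $u$ be any equilibrium with strain $\Gamma$. We rescale its spectrum so that it ends at $c$. Put
\[
\theta=\frac{c^2}{k_0^2},\qquad \tilde p(k)=\sqrt\theta\,p\big(k/\sqrt\theta\big),\qquad \tilde N=\im\tilde p,\qquad \tilde J(y)=J\big(y/\sqrt\theta\big).
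\]
Eq.~(\ref{action}), and Eq.~(\ref{res}) with $g=\tilde p\,\Omega_*$, give
\begin{align*}
\theta(\cE+H)&=\theta\Gamma F+\frac8\pi\int_0^c\tilde J\re\tilde p\,dy,\\
e_*+\theta^2H&=\theta\Gamma F+\frac8\pi\int_0^c\big(J_*\re\tilde p+\tilde N\re\Omega_*\big)dy .
\end{align*}
Subtracting, and using $H=\cE+D/2$, we find
\be\label{master}
\cE(u)-e_*=\frac{\theta-1}2D+(\theta-1)^2H+\frac8\pi\int_0^c(\tilde J-J_*)\re\tilde p\,dy+\frac8\pi\int_0^c(-\tilde N)\re\Omega_*\,dy .
\ee
The last three terms are nonnegative. First, $H>0$. Second, $\re\tilde p$ vanishes on the rescaled bands, while on the rescaled gaps it is positive and $\tilde J\ge\pi/2\ge J_*$. Third, the last integral is zero in the flat case. In the folded case, by Lemma~\ref{cert}(b), it equals
\be\label{rearr}
\int_a^b\big(\tilde N(y_0)-\tilde N(y)\big)\re\Omega_*(y)\,dy ,
\ee
and the integrand is nonnegative because $\tilde N$ is nonincreasing.

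\emph{Minimality.} Let $u_1$ be admissible, and take $u$ from Lemma~\ref{exist}. Proposition~\ref{spec}(c) gives $0<\theta\le2c^2/\Gamma$. So Eq.~(\ref{master}) yields
\[
\cE(u_1)\ge\cE(u)\ge e_*-\Big(\frac12+\frac{c^2}\Gamma\Big)\varepsilon .
\]
Letting $\varepsilon\to0$ shows that $e(\Gamma)=e_*$ and that $u_*$ is a ground state.

\emph{The spectrum of a ground state.} Let $u$ be any ground state. Then $D=0$, so every term in Eq.~(\ref{master}) vanishes. Thus $k_0=c$, and every gap lies in $\{J_*=\pi/2\}$. In the flat case there are no gaps. In the folded case Eq.~(\ref{rearr}) shows that $N$ is constant on $(a,b)$. Since $p$ cannot be constant on an interval, $(a,b)$ meets no band, and it is the only gap. By Step~2 and part (b) of Proposition~\ref{spec}, ${\cal L}$ has no further open gaps. So in both cases
\[
\Delta^2-4=P(k)\,G(k^2)^2,
\]
where $G$ is entire and has only simple zeros, at which $X=\pm I$.

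\emph{The spectrum determines the ground state.} The matrix $(2X-\Delta I)/G$ is entire in $k$ and has eigenvalues $\pm\sqrt P$. Express it in the coordinates $(\psi,\psi_x)$ at the point $(x,z)$, and let $R(x,z;k)$ be its upper right entry, which is again entire in $k$. For large $|k|$ its eigenvectors are $(1,m)$ and $(1,\hat m)$, where
\[
\hat m(x,z;k)=m(x,-z;-k)=-k+O(1).
\]
With the appropriate sign of $G$, this gives $R=2\sqrt P/(m-\hat m)$. By Liouville's theorem $R$ is a monic polynomial in $k$, of degree $0$ in the flat case and $2$ in the folded case. Both $m$ and $\hat m$ solve Eq.~(\ref{ric}). Hence $m+\hat m=R_x/R$, and $R$ satisfies Eq.~(\ref{R}).

In the flat case Eq.~(\ref{R}) reads $W=k^2-\Gamma$. So $v=0$ and $u=\Gamma z$.

In the folded case the $k^5$ and $k^4$ coefficients of the first identity in Eq.~(\ref{R}) give
\[
R=k^2+\frac v2k+\rho,\qquad \sigma=S+2\rho-\frac12v^2 .
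\]
Its $k^3$ and $k^2$ coefficients express $v_{xx}$ and $\rho_{xx}$ as polynomials in $(v,\rho,v_x)$. The second identity gives $v_z=2\rho_x$ and $\rho_z=\frac12(v\rho_x-v_x\rho)$. So the vector $(v,\rho,v_x,\rho_x)$ obeys autonomous polynomial differential equations in $x$ and in $z$, which depend only on $P$. It is therefore determined by its value at one point.

On $z=0$ we have $v=v_x=0$, and setting $k^2=-\rho$ in Eq.~(\ref{R}) gives
\[
\rho_x^2=-4(\rho+a^2)(\rho+b^2)(\rho+c^2).
\]
The function $\rho(\cdot,0)$ is real and periodic. It is not constant, since ${\cal L}$ has an open gap. So its range is $[-b^2,-a^2]$, and after a horizontal translation the vector equals $(0,-b^2,0,0)$ at the origin. The same holds for $u_*$. Hence $u$ and $u_*$ have the same gradient, and $u=u_*$.

\emph{Conclusion.} The flat case proves part (i). In the folded case $u_*$ is a ground state that is not flat, so $\Gamma>\pi$. Every $\Gamma>\pi$ occurs by Lemma~\ref{triples}. It occurs for only one triple, because $-c^2,-b^2,-a^2$ are the spectral edges of every ground state at that strain. Thus $a/b\mapsto\Gamma$ is a homeomorphism from $(0,1)$ onto $(\pi,\infty)$, and $F$ is continuous in $\Gamma$. The trial function $u_*+tz$ gives $e(\Gamma+t)\le e(\Gamma)+Ft+t^2/2$. Applying this also with $\Gamma$ and $\Gamma+t$ exchanged gives $e'=F$. Lemma~\ref{cand} supplies the remaining formulas. \qed

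\section{Smectic slab: Onset, deep folds and a free face}\label{s:lim}

For a balanced triple that has not been scaled to $\omega=1$, the quantities of Theorem~\ref{main} are
\be\label{scaled}
\Gamma=\omega\big(S-2\ov{M^2}\big),\qquad e'=\omega\Big(S-2\frac{\ov{M^3}}{\ov M}\Big),\qquad L_*=2\sqrt\omega\;\ov M .
\ee

\begin{proof}[Proof of Theorem~\ref{limits}(i)]
Take $a^2=1-\epsilon$, $b^2=1+\epsilon$ and $c^2=2+\delta$. Substitute $y^2=1+t$ with $t=\epsilon\cos\varphi$. The measure $dy/\sqrt P$ becomes $\frac12(1+\delta+\delta t-t^2)^{-1/2}d\varphi$ on $(0,\pi)$, and $q=t^2-\frac12\delta t+\mathrm{const}$. So Eq.~(\ref{bal}) reads
\[
\delta=2\,\frac{\Cov(y,t^2)}{\Cov(y,t)} .
\]
The right side is analytic in $(\epsilon^2,\delta)$ and is $O(\epsilon^2)$. Hence $\delta$ is analytic in $\epsilon^2$ and $O(\epsilon^2)$. The means of $\cos^2\varphi$, $\cos^4\varphi$ and $\cos^6\varphi$ are $\frac12$, $\frac38$ and $\frac5{16}$, which gives
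\[
\Cov(y,t)=\frac{\epsilon^2}4+\frac{7\epsilon^4}{128}+O(\epsilon^6),\qquad
\Cov(y,t^2)=-\frac{\epsilon^4}{64}-\frac{\delta\epsilon^4}{32}-\frac{5\epsilon^6}{1024}+O(\epsilon^8).
\]
Up to errors $O(\epsilon^6)$, we then find
\[
\delta=-\frac{\epsilon^2}8+\frac{5\epsilon^4}{256},\qquad
\omega=\frac\pi2\Big(1+\frac{5\epsilon^2}{16}+\frac{47\epsilon^4}{256}\Big),\qquad
\frac{\ov{M^3}}{\ov M}=1+\frac{\epsilon^2}4+\frac{13\epsilon^4}{128}.
\]
Also $\ov{M^2}=1+O(\epsilon^4)$ and $\ov M=1-\epsilon^2/16+O(\epsilon^4)$. Eq.~(\ref{scaled}) now gives
\[
\eta=\frac{\epsilon^2}4+O(\epsilon^4),\qquad \frac{e'}\pi=1-\frac{3\epsilon^4}{512}+O(\epsilon^6),\qquad \frac{L_*}{\sqrt{2\pi}}=1+\frac{3\epsilon^2}{32}+O(\epsilon^4).
\]
After scaling to $\omega=1$ we have $M^2=\frac\pi2(1+\epsilon\cos\pi\xi)+O(\epsilon^2)$ and $\xi=2x/L_*+O(\epsilon)$. Inserting these in Eq.~(\ref{sol}) gives the profile.
\end{proof}

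\begin{proof}[Proof of Theorem~\ref{limits}(ii)]
Take $b=1$ and let $a\to0$. Eq.~(\ref{bal2}) keeps $c$ bounded, and in fact $c\to1$. Otherwise, along a subsequence, the measure in Eq.~(\ref{bal2}) would concentrate at $y_1=0$. Its right side would then have upper limit at most $1$, while its left side would have a limit greater than $1$.

Let $dw=dy/\sqrt P$ on $(a,1)$. The density of $y(1-y^2)\,dw$ tends to $1$ in $L^1(0,1)$. The $w$-masses $l_0$ of $(a,\frac12)$ and $l_1$ of $(\frac12,1)$ are of order $\log\frac1a$ and $\log\frac1{c-1}$. So $\kappa=S/2-1=\frac12(a^2+c^2-1)$ satisfies $\kappa\min(l_0,l_1)\to0$. Since $q=-y^2(1-y^2)-\kappa y^2$, Eq.~(\ref{bal}) reads
\[
\int(y-\ov M)\,y^2(1-y^2)\,dw=-\kappa\int(y-\ov M)\,y^2\,dw .
\]
On the right we may replace $y^2$ by $y^2-1$ without changing the integral. That side is therefore at most $\kappa(\min(l_0,l_1)+O(1))$ in absolute value, and tends to zero. The left side is $\frac13-\frac12\ov M+o(1)$. Hence $\ov M\to\frac23$.

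It follows that $dw/\omega$ tends to point masses $\frac13$ at $0$ and $\frac23$ at $1$. In particular $l_0$, $l_1$ and $\omega$ are comparable, so $\kappa\omega\to0$. Eq.~(\ref{scaled}) gives
\[
\Gamma\sim\frac23\omega,\qquad L_*\sim\frac43\sqrt\omega,\qquad e'=2\kappa\omega+\frac2{\ov M}\int y(1-y^2)\,dw\longrightarrow3 .
\]
Integrating the last limit gives $e\sim3\Gamma$.

Now scale to $\omega=1$. Then $b^2\sim\frac32\Gamma$, $S\sim3\Gamma$ and $L_*\sim\frac43b$. The function $M$ is even and decreases on $[0,1]$. So $M/b$ converges boundedly and almost everywhere to the indicator function of $[-\frac23,\frac23]+2\mathbb Z$. Let $\Lambda$ be the primitive of this indicator with $\Lambda(0)=0$. By symmetry it suffices to take $0\le\xi,z\le1$, where Eq.~(\ref{sol}) gives, uniformly,
\[
\frac x{L_*}\to s=\frac38\big(\Lambda(\xi_+)+\Lambda(\xi_-)\big)\in\Big[0,\frac12\Big],\qquad
\frac{u_*}\Gamma\to u_\infty=3z-\frac32\big(\Lambda(\xi_+)-\Lambda(\xi_-)\big).
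\]
Here $0\le u_\infty\le1$, because $2z-\Lambda(\xi_+)+\Lambda(\xi_-)$ is the length of the part of $[\xi_-,\xi_+]$ where the indicator vanishes. Moreover,
\[
3z-2+4s=u_\infty+3\Lambda(\xi_+)-2 .
\]
If $\frac23\le\xi_+\le\frac43$, then $u_\infty=3z-2+4s$. If $\xi_+<\frac23$, then $|\xi_-|<\frac23$, so $u_\infty=0$ and $3z-2+4s<0$. If $\xi_+>\frac43$, then again $|\xi_-|<\frac23$, so $u_\infty=1$ and $3z-2+4s>1$. This is Eq.~(\ref{shape}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{free}]
The second variation at $U=\tau z/B$ is $\av{B\phi_z^2+K\phi_{xx}^2-\tau\phi_x^2}$, with $\phi=0$ at $z=0$. We have $\av{\phi_z^2}\ge(\pi/2h)^2\av{\phi^2}$ and $\av{\phi_x^2}^2\le\av{\phi^2}\av{\phi_{xx}^2}$. So it is positive for $\tau<\pi\sqrt{KB}/h$, which is the small-strain form of the threshold in Ref.~\cite{mms}.

The substitution $(\xi,z)\mapsto(\xi+1,1-z)$ in Eq.~(\ref{sol}) shows that
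\[
u_*(x+L_*/2,\,1-z)=\Gamma-u_*(x,z).
\]
So the lower half of a ground state has the same mean strain and mean energy density as the whole. Use as a competitor the lower half of the ground state of thickness $2h$ and strain $\gamma$. By Theorem~\ref{limits}(ii), as $\gamma\to\infty$,
\[
\av{f-\tau U_z}=\Big(\frac{3\sqrt{KB}}h-\tau+o(1)\Big)\gamma\longrightarrow-\infty . \qedhere
\]
\end{proof}

\section{Discussion}\label{s:disc}

For the energy (\ref{phys}) between flat walls, the three questions raised in the Introduction now have exact answers. One family of folded states is optimal at all strains above threshold, with no further transition. Near onset its amplitude is $4\lambda\sqrt\eta$. The one-mode value is $\frac83\lambda\sqrt\eta$~\cite{blanc}, so the neglected harmonics matter already at leading order. The wavelength starts at $2\sqrt{\pi\lambda h}$ and is asymptotic to $h\sqrt{8\gamma/3}$. The spacing of deep folds is thus set by thickness and strain, independently of the elastic moduli.

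Deep folds need no more force than incipient ones. The stress decreases just past onset, and its limit at large strain is $3/\pi$ times the threshold stress. We have not proved that it is monotone in between. With a free face, Corollary~\ref{free} shows that a flat slab can be linearly stable while folded states of much lower energy are available. The true threshold for global stability in that case may lie below $3\sqrt{KB}/h$, and finding it remains open.

Branching also appears without any growth. In the limit (\ref{shape}) the layers consist of horizontal pieces and of facets with slope $\pm\sqrt{6\gamma}$. Each line of crests rises from the lower wall to height $h/3$, where it splits into two creases that run to the upper wall. Each line of troughs descends from the upper wall and splits at height $2h/3$. There is no further generation of branches. Whether these junctions are related to anatomical T-folds is a question the model cannot settle.

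Two limitations should be kept in mind. First, Eq.~(\ref{phys}) assumes small slopes and unbroken layers, so the deep-fold regime describes a real material only when $\lambda/h\ll\gamma\ll1$. That range is wide for liquid-crystal cells. For the values $\lambda/h\simeq0.025$--$0.25$ estimated for the cortex in Ref.~\cite{mms}, the conclusions can only be qualitative. Second, in three dimensions square patterns compete with stripes~\cite{delrieu}, and our argument, which rests on the Lax pair (\ref{lax}), does not apply to them.

\begin{thebibliography}{99}

\bibitem{vanessen} D. C. Van Essen, Nature {\bf 385}, 313 (1997).
\bibitem{richman} D. P. Richman, R. M. Stewart, J. W. Hutchinson, and V. S. Caviness, Science {\bf 189}, 18 (1975).
\bibitem{mms} O. V. Manyuhina, D. Mayett, and J. M. Schwarz, {\it Elastic instabilities in a layered cerebral cortex: A revised axonal tension model for cortex folding}, arXiv:1407.3778.
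\bibitem{helfrich} W. Helfrich, J. Chem. Phys. {\bf 55}, 839 (1971).
\bibitem{hurault} J. P. Hurault, J. Chem. Phys. {\bf 59}, 2068 (1973).
\bibitem{clark} N. A. Clark and R. B. Meyer, Appl. Phys. Lett. {\bf 22}, 493 (1973).
\bibitem{delaye} M. Delaye, R. Ribotta, and G. Durand, Phys. Lett. A {\bf 44}, 139 (1973).
\bibitem{blanc} C. Blanc {\it et al.}, {\it Helfrich--Hurault elastic instabilities driven by geometrical frustration}, arXiv:2109.14668.
\bibitem{ishikawa} T. Ishikawa and O. D. Lavrentovich, Phys. Rev. E {\bf 63}, 030501 (2001).
\bibitem{singer} S. J. Singer, Phys. Rev. E {\bf 48}, 2796 (1993).
\bibitem{napoli} G. Napoli and A. Nobili, Phys. Rev. E {\bf 80}, 031710 (2009).
\bibitem{gcj} C. J. Garc\'ia-Cervera and S. Joo, Arch. Ration. Mech. Anal. {\bf 203}, 1 (2012).
\bibitem{ggj} C. J. Garc\'ia-Cervera, T. Giorgi, and S. Joo, SIAM J. Appl. Math. {\bf 76}, 217 (2016).
\bibitem{contreras} A. Contreras, C. Garc\'ia-Azpeitia, C. J. Garc\'ia-Cervera, and S. Joo, {\it The onset of layer undulations in smectic A liquid crystals due to a strong magnetic field}, arXiv:1512.01209.
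\bibitem{novack} M. Novack and X. Yan, {\it Compactness and sharp lower bound for a 2D smectics model}, arXiv:2007.07962.
\bibitem{brener} E. A. Brener and V. I. Marchenko, Phys. Rev. E {\bf 59}, R4752 (1999).
\bibitem{santangelo} C. D. Santangelo and R. D. Kamien, Phys. Rev. Lett. {\bf 91}, 045506 (2003).
\bibitem{golubovic} L. Golubovi\'c and Z.-G. Wang, Phys. Rev. Lett. {\bf 69}, 2535 (1992).
\bibitem{kld} A. Krajenbrink and P. Le Doussal, {\it The inverse scattering of the Zakharov--Shabat system solves the weak noise theory of the Kardar--Parisi--Zhang equation}, arXiv:2103.17215; see also arXiv:2107.13497.
\bibitem{tsai} L.-C. Tsai, {\it Integrability in the weak noise theory}, arXiv:2204.00614.
\bibitem{schorlepp} T. Schorlepp, P. Sasorov, and B. Meerson, {\it Short-time large deviations of the spatially averaged height of a KPZ interface on a ring}, arXiv:2307.03976.
\bibitem{kaup} D. J. Kaup, Prog. Theor. Phys. {\bf 54}, 396 (1975).
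\bibitem{matveev} V. B. Matveev and M. I. Yavor, Ann. Inst. H. Poincar\'e A {\bf 31}, 25 (1979).
\bibitem{mo} V. A. Marchenko and I. V. Ostrovskii, Math. USSR Sb. {\bf 26}, 493 (1975).
\bibitem{krichever} I. M. Krichever, Russian Math. Surveys {\bf 44}(2), 145 (1989).
\bibitem{ll} P. D. Lax and C. D. Levermore, Comm. Pure Appl. Math. {\bf 36}, 253 (1983).
\bibitem{lsu} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, {\it Linear and Quasi-linear Equations of Parabolic Type} (AMS, Providence, 1968).
\bibitem{eastham} M. S. P. Eastham, {\it The Spectral Theory of Periodic Differential Equations} (Scottish Academic Press, Edinburgh, 1973).
\bibitem{dubrovin} B. A. Dubrovin, Funct. Anal. Appl. {\bf 9}, 215 (1975).
\bibitem{karlin} S. Karlin and Y. Rinott, J. Multivariate Anal. {\bf 10}, 467 (1980).
\bibitem{delrieu} J. M. Delrieu, J. Chem. Phys. {\bf 60}, 1081 (1974).

\end{thebibliography}

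\end{document}
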